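# Minimum Latent Dimension and Wyner's Common Information Are Asymptotically Compatible for Randomly Perturbed Sparse Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract—** A latent model of a Gaussian vector in $\mathbb R^n$ can be judged by the information its latent variables carry, or by their number. The first minimum is Wyner's common information, given by constrained minimum determinant factor analysis (CMDFA). The second is the nonconvex minimum rank problem. We show that the two goals are asymptotically compatible when the precision matrix is sparse and well conditioned, up to an additive Gaussian Wigner perturbation of any fixed small size. With probability tending to one, a single linear Gaussian model has exactly the least possible number of latent variables and attains the common information within a factor $1+o(1)$. That number is Ledermann's count $n-\lfloor(\sqrt{8n+1}-1)/2\rfloor$, although an unperturbed chain or tree needs $n-1$. More generally, for any Lipschitz criterion on the noise variances that is fixed in advance, requiring minimum dimension changes the optimal value by $o(1)$. The proof shows existence and gives no efficient algorithm.

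**Keywords:** Common Information, Factor Analysis, Gaussian Graphs, Ledermann Bound, Random Matrices

## I. Introduction

The common information of Wyner [1], extended to many variables in [2], is the least value of $I(\mathbf X;\mathbf Y)$ over all $\mathbf Y$ that make the coordinates of $\mathbf X$ conditionally independent. It measures the shared randomness that separate terminals need in order to synthesize $\mathbf X$. For Gaussian $\mathbf X$ it is the value of a log-determinant program [3]–[5].

Moharrer and Wei [5] named this program CMDFA and asked how many latent variables its solution uses. They showed that the answer can differ from the number in the generating model, and that a Markov chain needs at least $n-2$. Stars were studied further in [6].

Minimizing the number of latent variables is a much older problem. Ledermann's parameter count [7], [8] shows that a generic covariance matrix needs at least about $n-\sqrt{2n}$ of them. The count is not an upper bound [9]: by a theorem of Reiersøl, an open set of covariance matrices needs $n-1$. The survey [10] covers these results and the Frisch–Kalman proposal to select a model by minimum rank. Typical ranks of real symmetric completions are studied in [11].

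Convex programs can fall far short of the count. Esfandiari and Hajiaghayi [12] proved that, for a Gaussian Wigner matrix $W$, the diagonal $\Lambda\succeq W$ of least trace gives $\Lambda-W$ a nullity of order $n^{2/5}$.

These works do not say how the two minima are related. *How much extra common randomness does it take to use as few latent variables as possible?*

*Example 1:* Let $\mathbf X$ be a stationary Gaussian Markov chain with nonzero correlation. It needs $n-1$ latent variables (Section III-D). Now add to its precision matrix a Gaussian Wigner matrix of small fixed norm. We will see that about $\sqrt{2n}$ latent variables can then be removed. When $n$ is a triangular number, this imposes $n$ equations on the $n$ noise variances, and no continuous freedom is left for optimizing the information. Nevertheless, one of the solutions is asymptotically optimal.

We prove this for every well-conditioned sparse graphical model, and for general criteria besides mutual information. The task is to solve a square system of random equations near a prescribed point, under a semidefinite constraint. For isotropic Gaussian polynomial systems, existence follows from matching first and second moments [13]. Our moment bounds lose a growing factor, and we overcome this loss by analytic continuation.

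Section II sets up the problem. Section III states the results and the two tools behind them, and Section IV concludes. The proofs are in the appendices.

## II. Problem Formulation

Let $\mathbf X\sim N(0,\Sigma)$ have precision matrix $K=\Sigma^{-1}$. A *latent model* is a representation $\mathbf X=F\mathbf Y+\mathbf Z$. Here $\mathbf Y$ is standard Gaussian, and $\mathbf Z$ is an independent Gaussian vector with covariance $D=\operatorname{diag}(d)\succ0$. We identify a model with its noise variances, so the set of models is
$$\mathcal D=\{d\in(0,\infty)^n:\ \operatorname{diag}(d)\preceq\Sigma\}.$$
The dimension and the information of a model are
$$\dim(d)=\operatorname{rank}(\Sigma-D),\qquad I(d)=\frac12\log\frac{\det\Sigma}{\det D}.$$
Wyner's common information is $C(\mathbf X)=\min_{\mathcal D}I$; see [4, Theorem 25] and [5].

Put $\Lambda=D^{-1}$. Since $\Sigma-D=\Sigma(\Lambda-K)D$,
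$$d\in\mathcal D\iff\Lambda\succeq K,\qquad \dim(d)=\operatorname{rank}(\Lambda-K).\tag{1}$$

Let $r$ be the largest integer with $r(r+1)/2\le n$, and let $p=n-r$. Symmetric matrices of nullity at least $j$ have codimension $j(j+1)/2$, and the diagonal supplies $n$ parameters. So for Lebesgue-almost every $K$, all models have dimension at least $p$. This is Ledermann's bound. We write
$$\mathcal D_{\min}=\{d\in\mathcal D:\dim(d)=p\}.$$
In general this set can be empty.

**Assumption 1:** Fix constants $0<\gamma_-\le\gamma_+$, an integer $\Delta\ge1$, and $0<s<\gamma_-/2$. The precision matrix is $K=K_0+sW$, where:

- $K_0$ is deterministic and symmetric, with spectrum in $[\gamma_-,\gamma_+]$.
- The graph of nonzero off-diagonal entries of $K_0$ has at least $(\Delta+1)\sqrt{2n}$ vertices of degree at most $\Delta$.
- $W$ belongs to the Gaussian orthogonal ensemble (GOE). It is symmetric with independent centered Gaussian entries, of variance $1/n$ above the diagonal and $2/n$ on it.

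For large $n$ and suitable $\Delta$, the graph condition holds for all graphs of bounded average degree.

We write "w.h.p." for "with probability tending to one as $n\to\infty$". Constants $c,C>0$ may change from line to line. They depend on the fixed parameters, but not on $n$ or $K_0$. In particular, $cI\preceq K\preceq CI$ w.h.p. We write $\|\cdot\|$ for the operator norm and $\langle\cdot\rangle$ for the trace divided by the matrix size.

## III. Main Results

### A. Dimension and Information

**Theorem 1:** Under Assumption 1, fix $\varepsilon>0$ and $b\ge0$. Then w.h.p. the least dimension of a latent model is exactly $p$, and some $d\in\mathcal D_{\min}$ satisfies
$$|I(d)-C(\mathbf X)-bn|\le\varepsilon n .$$

The proof is in Appendix I.

*Remark 1:* The common information has order $n$. Indeed, every model has $\Lambda_{ii}\ge K_{ii}$, so w.h.p.
$$2C(\mathbf X)\ge\sum_i\log K_{ii}-\log\det K\ge c\sum_{i\ne j}K_{ij}^2\ge cn.$$
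The case $b=0$ therefore gives $\inf_{\mathcal D_{\min}}I=(1+o(1))\,C(\mathbf X)$ in probability. The cases $b>0$ show that minimum dimension, taken alone, does not limit the information per variable.

### B. Other Criteria

**Theorem 2:** Under Assumption 1, fix $\varepsilon>0$. Let $\Phi:(0,\infty)^n\to\mathbb R$ be deterministic, with $|\Phi(d)-\Phi(d')|\le\|d-d'\|_1/n$. Then w.h.p.
$$\inf_{\mathcal D_{\min}}\Phi\le\inf_{\mathcal D}\Phi+\varepsilon .$$

The proof is also in Appendix I. The choice $\Phi(d)=-\sum_i d_i/n$ is minimum trace factor analysis. Taking $\Phi$ to be the distance to a given vector, and using $\|W\|\le3$ w.h.p., gives the following.

**Corollary 1:** Under Assumption 1, let $d^\circ$ be any deterministic vector with $0<d_i^\circ\le1/(\gamma_++3s)$. For each fixed $\varepsilon>0$, w.h.p. some $d\in\mathcal D_{\min}$ has $\|d-d^\circ\|_1\le\varepsilon n$.

*Remark 2:* For these matrices, the Frisch–Kalman rule does not determine the noise variances even approximately. Note that $\Phi$ and $d^\circ$ are chosen before $W$ is drawn. We do not claim the conclusions for all choices simultaneously.

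### C. Approximation by Models of Minimum Dimension

Both theorems follow from one approximation result. We first multiply $K$ by $\sqrt{n/p}/s$, so that the off-diagonal noise has variance $1/p$. This changes only constants.

Greedily choose a set $\mathcal A$ of $r$ pairwise nonadjacent vertices of degree at most $\Delta$. Let $\mathcal N$ be the set of their neighbors, and put
$$\mathcal B=\{1,\dots,n\}\setminus\mathcal A,\qquad\mathcal V=\mathcal B\setminus\mathcal N .$$
Thus $|\mathcal B|=p$ and $|\mathcal N|\le\Delta r$.

Fix $0<\varepsilon<1/2$ and put $\kappa=\varepsilon^2$. On an enlarged probability space, split the noise as
$$K_{\mathcal{VV}}=H_0+\Gamma .$$
Here $\Gamma$ is a GOE matrix with off-diagonal variance $\kappa/|\mathcal V|$, and $H_0$ is independent of $\Gamma$.

**Theorem 3:** Under Assumption 1, let $y\in\mathbb R^{\mathcal V}$ be a function of $H_0$. Suppose that its entries are bounded by a constant and that $\operatorname{diag}(y)\succeq H_0$ w.h.p. Then w.h.p. there is $\Lambda=\operatorname{diag}(\lambda)\succeq K$ with $\operatorname{rank}(\Lambda-K)=p$ such that:

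- $\lambda_i\le y_i+6\varepsilon$ for all $i\in\mathcal V$;
- $\lambda_i\ge y_i$ for all but $\varepsilon n$ indices $i\in\mathcal V$;
- $\lambda_i\le2n$ for $i\notin\mathcal V$.

The proof is in Appendix IV. A Schur complement turns the rank condition into $r(r-1)/2$ random equations in $p$ unknowns. These equations oscillate rapidly when a certain resolvent has large Frobenius norm. Our first tool produces such a resolvent near any starting point. Its proof, in Appendix II, uses greedy rank-one updates with a compensating shift, an idea from [14].

**Lemma 1:** Fix $0<\varepsilon<1$ and $C_0,a>0$. There is $c>0$ with the following property for large $n$. For every symmetric $n\times n$ matrix $\varepsilon I\preceq\Omega\preceq C_0I$, there is a diagonal $\Theta$ such that
$$\Omega+\Theta\succeq cI,\qquad\langle(\Omega+\Theta)^{-2}\rangle\ge a .$$
All entries of $\Theta$ are at most $\varepsilon$, and at most $\varepsilon n$ of them are negative.

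The second tool turns a second moment bound with a large loss into a high-probability statement. Its proof, in Appendix III, restricts to one-dimensional analytic slices, as in [15].

**Lemma 2:** Fix $z>1$ and $a>0$. There are constants $C_1,C_2$ with the following property for large $n$ and $\log n\le L\le n$. Let $U$ be a square-integrable function of a standard Gaussian vector of any dimension, with $\mathbb EU=1$. Suppose that its Hermite components $U_j$ of degree $j$ satisfy $\mathbb EU_j^2\le a_j+b_j$, where $a_j,b_j\ge0$ and
$$\sum_j z^ja_j\le e^L,\qquad\sum_j b_j\le e^{-C_2L\log n}.$$
Then $\mathbb P(|U|\le e^{-C_1L\log n})\le n^{-a}$.

### D. Markov Chains and Trees

Suppose the graph of $K_0$ is a tree. After sign changes, $\Lambda-K_0$ is irreducible with nonpositive off-diagonal entries. Its least eigenvalue is then simple by the Perron–Frobenius theorem, so the unperturbed vector needs $n-1$ latent variables. This argument is classical; see [10].

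At least half the vertices of a tree have degree at most three, so Theorem 1 applies.

**Corollary 2:** Let $K_0$ be the precision matrix of a Gaussian tree, with spectrum in $[\gamma_-,\gamma_+]$. Fix any $s\in(0,\gamma_-/2)$. Then w.h.p. the vector with precision $K_0+sW$ has a latent model of dimension $n-r=n-\sqrt{2n}+O(1)$ and information $(1+o(1))\,C(\mathbf X)$.

Thus the rigidity of chains found in [5] does not survive a random perturbation of fixed size.

## IV. Conclusion

For randomly perturbed sparse Gaussian graphical models, the number of latent variables can be minimized exactly at no first-order cost in common information. The same holds for any prescribed Lipschitz criterion. We have not determined the order of the $o(n)$ excess information, how fast $s$ may tend to zero, or whether such models can be found efficiently.

## Appendix I: Proof of Theorems 1 and 2

Work on the event that $cI\preceq K\preceq CI$ and $\|\Gamma\|\le3\varepsilon$. Constants in this appendix do not depend on $\varepsilon$. Every model has $\lambda_i\ge c$.

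If $d$ is a model, then so is $d'=(1-\varepsilon)d+(\varepsilon/C)\mathbf 1$. This replacement increases $\Phi$ and $I/n$ by at most $O(\varepsilon)$. Moreover, $(1/d'_i+3\varepsilon)_{i\in\mathcal V}$ belongs to the compact set
$$\mathcal Y=\{y\in[c,\,C/\varepsilon+2]^{\mathcal V}:\operatorname{diag}(y)\succeq H_0\},$$
which depends only on $H_0$. To $y\in\mathcal Y$ associate the vector $d(y)$ with entries $1/y_i$ on $\mathcal V$ and $1$ elsewhere.

For Theorem 2, choose measurably a minimizer $y$ of $\Phi(d(y))$ on $\mathcal Y$. Then
$$\Phi(d(y))\le\inf_{\mathcal D}\Phi+O(\varepsilon)+o(1).$$
Theorem 3 and (1) give $d\in\mathcal D_{\min}$ with $\|d-d(y)\|_1=O(\varepsilon n)$. As $\varepsilon$ is arbitrary, Theorem 2 follows.

For Theorem 1, choose $y\in\mathcal Y$ minimizing
$$\iota(y)=\tfrac12\sum_{i\in\mathcal V}\log y_i-\tfrac12\log\det K.$$
Then $\iota(y)\le C(\mathbf X)+O(\varepsilon n)$. Theorem 3 applies to $e^{2b}y$. It gives $d\in\mathcal D_{\min}$ with
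$$I(d)=\iota(y)+bn+O\big(n\varepsilon\log(1/\varepsilon)\big)+O(r\log n).$$
The case $b=0$, together with $I(d)\ge C(\mathbf X)$, bounds $\iota(y)$ from below with the same error. This proves the estimate in Theorem 1. In particular $\mathcal D_{\min}$ is nonempty, and Ledermann's bound shows that $p$ is the least dimension. ∎

## Appendix II: Proof of Lemma 1

Let $h$ be a large constant and put $C'=C_0+1$. We modify the diagonal of $\Omega$ in $j_*=\lceil8an/h^2\rceil$ steps, keeping $0\prec\Omega\preceq C'I$. Write $M=\Omega^{-1}$, so that $\operatorname{tr}M^2\ge n/C'^2$.

In one step, choose an index $i$ and put
$$v=\frac{Me_i}{|Me_i|},\qquad M_1=M+hvv^T,\qquad \zeta=\frac h{\operatorname{tr}M^2},\qquad M_2=(M_1^{-1}+\zeta I)^{-1}.$$
By the Sherman–Morrison formula, $M_1^{-1}$ is obtained from $\Omega$ by decreasing the entry $\Omega_{ii}$. The new $\Omega$ is $M_2^{-1}$. The shifts $\zeta$ sum to at most $9aC'^2/h$, which is below $\varepsilon/2$ for large $h$. So $\Omega\preceq C'I$ is maintained.

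After $j$ steps, consider the potential
$$P_j=\operatorname{tr}M^2-w_j\operatorname{tr}M^4,\qquad w_j=(10h^2)^{-1}(1+8h^2C'^2/n)^{-j}.$$
The weights $w_j$ are bounded below by a positive constant, and $P_0\ge0$ for large $h$. If $P_j\ge0$, Cauchy–Schwarz gives $\operatorname{tr}M^4\le n/w_j^2$. Hence $\|M\|=O(n^{1/4})$.

Choose $i$ with probability $(M^2)_{ii}/\operatorname{tr}M^2$. Then $\mathbb E[hvv^T]=\zeta M^2$. Expanding the traces gives
$$\mathbb E\operatorname{tr}M_1^2=\operatorname{tr}M^2+2\zeta\operatorname{tr}M^3+h^2,$$
$$\mathbb E\operatorname{tr}M_1^4\le\operatorname{tr}M^4+4\zeta\operatorname{tr}M^5+8h^2\frac{\operatorname{tr}M^4}{\operatorname{tr}M^2}+3h^4 .$$
For $u\ge0$ we have $(1+u)^{-2}\ge1-2u$ and $(1+u)^{-4}\le1-4u+10u^2$. Also $\zeta=O(1/n)$, $\operatorname{tr}M_1^3-\operatorname{tr}M^3=O(\sqrt n)$, and $\operatorname{tr}M_1^6=O(n^{3/2})$. Therefore
$$\operatorname{tr}M_2^2\ge\operatorname{tr}M_1^2-2\zeta\operatorname{tr}M^3-o(1),\qquad\operatorname{tr}M_2^4\le\operatorname{tr}M_1^4-4\zeta\operatorname{tr}M^5+o(1).$$
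The terms in $\zeta$ cancel, and $\mathbb EP_{j+1}\ge P_j+0.7h^2-o(1)$. So some index increases the potential by at least $h^2/2$. Use such an index at every step.

At the end, the potential is at least $4an$. Put $w=w_{j_*}$. The eigenvalues of $M$ that are at most $w^{-1/2}$ then have sum of squares at least $4an$. Finally add $\sqrt w\,I$ to $\Omega$. This at most halves those eigenvalues, and it ensures $\Omega\succeq\sqrt w\,I$. For large $h$ we have $\sqrt w\le\varepsilon/2$ and $j_*\le\varepsilon n$, which gives the conditions on $\Theta$. ∎

## Appendix III: Proof of Lemma 2

Put $T=C_2L\log n$, and let $V$ be the sum of the $U_j$ with $j\le T/\log z$. Then
$$\sum_{j\le T/\log z}z^j\,\mathbb EU_j^2\le2e^L,\qquad\mathbb E(U-V)^2\le2e^{L-T}.\tag{2}$$
Set $\alpha=n^{-a}/2$. Suppose that $\mathbb P(|V|\le\beta)\ge\alpha$. We show that $\beta\ge e^{-CL\log n}$, with $C$ depending only on $z$ and $a$.

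Take independent standard Gaussian vectors $\omega,\omega'$, and put
$$f(\vartheta)=V(\omega\cos\vartheta+\omega'\sin\vartheta).$$
The contribution of $U_j$ is a trigonometric polynomial of degree at most $j$. Its squared Fourier coefficients have expected sum $\mathbb EU_j^2$. On the strip $|\operatorname{Im}\vartheta|\le\sigma=(\log z)/4$, Cauchy–Schwarz and (2) give
$$\mathbb E\sup|f|\le\sum_{j\le T/\log z} z^{j/4}\sqrt{(2j+1)\,\mathbb EU_j^2}\le Ce^{L/2}.\tag{3}$$

Since $\mathbb EV=1$ and $\mathbb EV^2\le2e^L$, the event $\{f(0)\ge1/2\}$ has probability at least $e^{-L}/8$. Given this event, the law of $\omega$ has relative entropy at most $2L$ with respect to the standard Gaussian.

The map $\omega\mapsto\omega\cos\vartheta+\omega'\sin\vartheta$ contracts this relative entropy by the factor $\cos^2\vartheta$. This is the entropy decay of the Ornstein–Uhlenbeck semigroup [16]. By Pinsker's inequality,
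$$\mathbb P\big(|f(\vartheta)|\le\beta\ \big|\ f(0)\ge1/2\big)\ge\alpha/2\qquad\text{for }\ \frac\pi2-\frac{\alpha}{2\sqrt L}\le\vartheta\le\frac\pi2 .$$
So, with conditional probability at least $\alpha/4$, we have $|f|\le\beta$ on at least a fraction $\alpha/4$ of this interval. By (3) and Markov's inequality, there is one realization of $f$ with all of the following properties:

- $f(0)\ge1/2$;
- $|f|\le B=Ce^{2L}/\alpha$ on the strip;
- $|f|\le\beta$ on a subset of $[0,\pi/2]$ of measure at least $\alpha^2/(8\sqrt L)\ge n^{-C}$.

Map the strip to the unit disc by $\xi=\tanh(\pi\vartheta/4\sigma)$. The interval $[0,\pi/2]$ is mapped onto some $[0,\xi_0]$ by a bi-Lipschitz map. By Jensen's formula, $f$ has $j_0\le C\log(2B)\le CL$ zeros in $|\xi|\le(1+\xi_0)/2$.

Divide $f/B$ by the Blaschke product of these zeros. By Harnack's inequality, the quotient has modulus at least $e^{-CL}$ on $[0,\xi_0]$. The Blaschke product has modulus at least $2^{-j_0}$ times that of a monic polynomial of degree $j_0$. On a real set of measure $\ell$, such a polynomial has supremum at least $(\ell/2e)^{j_0}$, as one sees by averaging its logarithm. Hence $\beta\ge e^{-CL\log n}$.

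For large $C_1$ we conclude that $\mathbb P(|V|\le2e^{-C_1L\log n})<\alpha$. For $C_2$ larger still, (2) gives $\mathbb P(|U-V|>e^{-C_1L\log n})\le\alpha$. ∎

## Appendix IV: Proof of Theorem 3

We use the parameters
$$\rho=n^{-c_0},\quad\theta=\rho^{1/3},\quad Q=\rho^{-A_0},\quad\eta=e^{-n^3},\quad J=\Big\lceil\frac p{\log n}\Big\rceil,\quad L=\frac r{\log^2n}.$$
Exponents in expressions $\rho^{-O(1)}$ are absolute. We first choose the constant $A_0$ large compared with these exponents. We then choose $c_0>0$ so small that $Q\le n^{1/1000}$. Throughout, we discard the vanishing probability that $\|H_0\|$ or $\|K_{\mathcal{BB}}\|$ exceeds a constant.

### A. The Equations

Multiply the rows and columns of $K$ indexed by $\mathcal N$ by $p^{-1/2}$, and call the result $\tilde K$. It suffices to treat $\tilde K$, because undoing this congruence only multiplies $\lambda_i$ by $p$ for $i\in\mathcal N$.

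Number the elements of $\mathcal A$ as $1,\dots,r$, and write
$$\tilde K_{\mathcal{BB}}=H,\qquad\tilde K_{\mathcal Bk}=g_k/\sqrt p,\qquad\tilde K_{lk}=w_{lk}/\sqrt p\quad(l<k).$$
Then $\|H-K_{\mathcal{VV}}\oplus0\|=O(p^{-1/2})$. The $w_{lk}$ are independent standard Gaussians, since $\mathcal A$ contains no edge.

For $x\in\mathbb R^{\mathcal B}$ with $\operatorname{diag}(x)\succ H$, put
$$R_x=(\operatorname{diag}(x)-H)^{-1},\qquad q_{lk}(x)=g_l^TR_xg_k/\sqrt p .$$
Suppose that
$$q_{lk}(x)+w_{lk}=0\qquad(1\le l<k\le r).\tag{4}$$
Setting $\lambda_k=K_{kk}+g_k^TR_xg_k/p$ then makes the Schur complement on $\mathcal A$ vanish. So $\operatorname{diag}(x,\lambda_{\mathcal A})-\tilde K$ is positive semidefinite of rank $p$. System (4) has $r(r-1)/2\le p$ equations.

We call $(g_k,(w_{lk})_{l<k})$ the $k$th *column*. The entries of $g_k$ on $\mathcal V$ are standard Gaussians. Its entries on $\mathcal N$ have variance $1/p$ and bounded means, at most $\Delta$ of which are nonzero.

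Define a *reference law* by replacing each entry of nonzero mean with a standard Gaussian. Under this law $g_k\sim N(0,S_k)$, where $S_k$ is diagonal, equals the identity on $\mathcal V$, and satisfies $I/p\preceq S_k\preceq I$. Moreover,
$$\text{the true law of each column has density at most }n^{\Delta}\text{ with respect to its reference law.}\tag{5}$$
Expectations over columns refer to the reference law unless stated otherwise.

### B. The Search Region

Call a symmetric matrix $M$ on $\mathbb R^{\mathcal V}$ *admissible* if its spectrum lies in a fixed compact subinterval of $(0,\infty)$ and $1-\kappa\langle M^2\rangle\ge\rho/2$. Put
$$\Omega(M)=M^{-1}+\kappa\langle M\rangle I,\qquad R(M)=f(\Omega(M)-\Gamma),\qquad f(u)=1/\max(u,\rho^3).$$
Thus $R(M)$ is the inverse of $\Omega(M)-\Gamma$ whenever the latter is $\succeq\rho^3I$. The next lemma uses the standard integration by parts method [17].

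**Lemma 3:** Let $M,M'$ be admissible and independent of $\Gamma$.

(a) With probability at least $1-e^{-\sqrt n}$, we have $\Omega(M)-\Gamma\succeq3\rho^3I$.

(b) With probability at least $1-e^{-n^{4/3}}$,
$$\Big|\langle R(M)R(M')\rangle-\frac{\langle MM'\rangle}{1-\kappa\langle MM'\rangle}\Big|\le n^{-1/4}.\tag{6}$$

*Proof:* (a) Let $\xi$ be a standard Gaussian vector. On the unit sphere, the increments of $v^T\Gamma v$ have variances at most those of $2\sqrt{\kappa/|\mathcal V|}\,\xi^Tv$. The Sudakov–Fernique inequality, which permits a common deterministic drift [18], compares the expected maxima after subtracting $v^T\Omega(M)v$. Completing the square gives, for small $u>0$,
$$\mathbb E\lambda_{\max}(\Gamma-\Omega(M))\le\kappa\langle(M^{-1}-uI)^{-1}\rangle-\kappa\langle M\rangle-u\le-u\rho/2+Cu^2 .$$
Take $u=c\rho$ and apply Gaussian concentration.

(b) Write $R=R(M)$, $R'=R(M')$, $\tau=\mathbb E\langle R\rangle$ and $h=\mathbb E\langle RR'\rangle$. For bounded deterministic $B$, the traces $\langle BR\rangle$ and $\langle BRR'\rangle$ are $\rho^{-O(1)}n^{-1/2}$-Lipschitz functions of $\Gamma$ in Frobenius norm. Their variances are therefore at most $\rho^{-O(1)}n^{-2}$. Gaussian concentration also reduces (6) to computing $h$.

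Integrate by parts in the identities $(\Omega(M)-\Gamma)R=I$ and $(\Omega(M)-\Gamma)RR'=R'$. They hold outside the event excluded in (a). Up to errors $\rho^{-O(1)}/n$, we obtain
$$\mathbb E\langle B(\Omega(M)-\kappa\tau I)R\rangle=\langle B\rangle,\qquad\mathbb E\langle B(\Omega(M)-\kappa\tau I)RR'\rangle=(1+\kappa h)\,\mathbb E\langle BR'\rangle .$$

Put $e=\tau-\langle M\rangle$. If $|e|\le c$, the first identity with $B=(M^{-1}-\kappa eI)^{-1}$ gives
$$\rho|e|/2\le Ce^2+\rho^{-O(1)}/n.$$
This holds uniformly when $\kappa$ is replaced by any value in $[0,\kappa]$. The quantity $e$ is continuous in that value and vanishes at $0$. Hence $|e|\le\rho^{-O(1)}/n$, and we may replace $\Omega(M)-\kappa\tau I$ by $M^{-1}$.

The first identity for $R'$, with $B=MM'$, now gives $\mathbb E\langle MR'\rangle=\langle MM'\rangle$. The second, with $B=M$, gives $h=(1+\kappa h)\langle MM'\rangle$. Both hold up to $\rho^{-O(1)}/n$. Since $1-\kappa\langle MM'\rangle\ge\rho/2$, (6) follows. ∎

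Condition on $H_0$. Apply Lemma 1 to $\operatorname{diag}(y)+\varepsilon I-H_0$ with $a=2/\kappa$, and write the resulting matrix as $\operatorname{diag}(y')-H_0$.

Choose a constant $\varepsilon_1\le\varepsilon$ such that $\kappa\langle(\operatorname{diag}(u)-H_0)^{-2}\rangle\ge1$ for all $u\in y'+[0,\varepsilon_1]^{\mathcal V}$. For such $u$, let
$$M=(\operatorname{diag}(u)+zI-H_0)^{-1},\qquad z\ge0 .$$
The condition
$$\rho\le1-\kappa\langle M^2\rangle\le2\rho\tag{7}$$
holds on an interval of values $z\le2\varepsilon$ of length at least $c\rho$. On that interval, $\zeta=z+\kappa\langle M\rangle$ has derivative at least $\rho$. So $\zeta$ sweeps out a subinterval of $[0,3\varepsilon]$ of length at least $c\rho^2$. By Fubini's theorem, one value of $\zeta$ arises in this way for at least a fraction $c\rho^2$ of the vectors $u$.

For this $\zeta$, define the cube
$$\mathcal C=\big(y'+\zeta\mathbf 1+[0,\varepsilon_1]^{\mathcal V}\big)\times[1,1+\varepsilon_1]^{\mathcal N}.$$
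It contains a set $\mathcal X_0$ of relative volume at least $c\rho^2$, determined by $H_0$, on which
$$\operatorname{diag}(x_{\mathcal V})-H_0=\Omega(M_x)$$
for an admissible $M_x$ satisfying (7). Let
$$\mathcal X=\{x\in\mathcal X_0:\operatorname{diag}(x)-H\succeq2\rho^3I\}.$$
By Lemma 3(a) and Markov's inequality, w.h.p. $\mathcal X$ has at least half the volume of $\mathcal X_0$. The uniform probability measure $\mu$ on $\mathcal X$ then has density at most $n\varepsilon_1^{-p}$.

For $x\in\mathcal X$, the block inversion formula gives
$$cI\preceq R_x\preceq\rho^{-3}I,\qquad\operatorname{rank}\big(R_x-R(M_x)\oplus0\big)\le|\mathcal N|.\tag{8}$$

### C. Counting Solutions Column by Column

We add the constraints in stages, as in the analysis of the perceptron [19]. Let $\varphi_\eta$ be the $N(0,\eta^2)$ density, and let $\mathbb E_k$ integrate over column $k$ only. Define
$$f_k(x)=\frac{\prod_{l<k}\varphi_\eta(q_{lk}(x)+w_{lk})}{\mathbb E_k\prod_{l<k}\varphi_\eta(q_{lk}(x)+w_{lk})},\qquad\Pi_k=f_1\cdots f_k,\qquad Z_k=\int\Pi_k\,d\mu ,$$
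with $\Pi_0=1$. Our aim is a lower bound on $Z_r$.

Given the earlier columns, the equations of stage $k$ are linear in a centered Gaussian vector. For a pair $x,x'$ and $l<k$, put
$$u_l=\big(S_k^{1/2}R_xg_l/\sqrt p,\ e_l,\ \eta e_l,\ 0\big),\qquad u'_l=\big(S_k^{1/2}R_{x'}g_l/\sqrt p,\ e_l,\ 0,\ \eta e_l\big).$$
The Gram matrix of these vectors is the covariance of the two sets of equations, after adding independent $N(0,\eta^2)$ noise to each equation.

Let $\sigma_1,\dots,\sigma_{k-1}$ be the cosines of the principal angles between $\operatorname{span}(u_l)$ and $\operatorname{span}(u_l')$. Evaluate $f_k(x)$ and $f_k(x')$ on two copies of column $k$ with correlation $z\in[0,1]$. Their expected product is a ratio of Gaussian densities at the origin, and equals
$$\prod_i(1-z^2\sigma_i^2)^{-1/2}.\tag{9}$$
Let $\Psi_k(x,x')$ be its value at $z=1$.

Equivalently, $\Psi_k=\operatorname{vol}(u_l)\operatorname{vol}(u'_l)/\operatorname{vol}(u_l,u_l')$, where $\operatorname{vol}$ is the volume spanned by a family of vectors. Apply Gram–Schmidt, and note that projecting off a larger subspace can only decrease an area. This gives
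$$\Psi_k\le\prod_{l<k}\psi(P_l,g_l).\tag{10}$$
Here $P_l$ projects off the coordinates in $\mathcal N$ and off the vectors $R_xg_j,R_{x'}g_j$ with $j<l$, and
$$\psi(P,g)=\frac{(2+|R_xg|^2/p)^{1/2}\,(2+|R_{x'}g|^2/p)^{1/2}}{\operatorname{area}\big((PR_xg/\sqrt p,\,1),\ (PR_{x'}g/\sqrt p,\,1)\big)} .$$

Put $\delta=x'-x$, and let $\delta_1^*\ge\delta_2^*\ge\cdots$ be the sorted values of $|\delta_i|$. We measure the separation of a pair by
$$t=\delta_J^*,\qquad\bar t=(\delta_1^*\cdots\delta_J^*)^{1/J}.$$

### D. The Estimate for One Column

For each pair $x,x'\in\mathcal X_0$, the proof below uses (6) for at most 16 pairs of matrices, all determined by $H_0,x,x'$. Call $(x,x')$ *regular* if all these instances of (6) hold. A given pair is irregular with probability at most $16e^{-n^{4/3}}$ over $\Gamma$.

**Lemma 4:** Let $x,x'\in\mathcal X$ be a regular pair with $t>0$. Let $P$ be an orthogonal projection of corank $O(r)$. Let $g\sim N(0,S)$, where $0\preceq S\preceq I$ and $\operatorname{rank}(I-S)=O(r)$. Then
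$$\mathbb E\,\psi(P,g)^j\le2(1+\theta/t)^j\qquad\text{for integers }1\le j\le n^{2/3}.$$

*Proof:* Put $E=R_{x'}-R_x=-R_x\operatorname{diag}(\delta)R_{x'}$. By (8), the $i$th singular value of $E$ is at least $c\delta_i^*$. The area in $\psi$ is at least $|PEg|/\sqrt p$.

The matrix $PES^{1/2}$ differs from $E$ by rank $O(r)$. So $|PEg|^2$ dominates $ct^2$ times a chi-square variable with at least $J/2$ degrees of freedom. It follows that $\mathbb E\psi^{2j}\le(n^C/t)^{2j}$. By Cauchy–Schwarz, it now suffices to prove
$$\psi\le1+\theta/t\quad\text{outside an event of probability }Ce^{-cn^{4/5}}.\tag{11}$$

We use the Hanson–Wright inequality in the following form. Suppose $P$ has corank at most $p_0$, where $p_0\ge r$. Then, outside such an event,
$$\frac{(PB_1g)^T(PB_2g)}p=\frac{\operatorname{tr}B_1^TB_2}p+O\Big(\|B_1\|\|B_2\|\Big(\frac{p_0}p+n^{-1/10}\Big)\Big).\tag{12}$$
By (6)–(8) and (12), both $|R_xg|^2/p$ and $|R_{x'}g|^2/p$ have order $1/\rho$. So the numerator of $\psi$ is $O(1/\rho)$.

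Write $M=M_x$, $M'=M_{x'}$ and $\mathcal S=\{i:|\delta_i|>Qt\}$. There are three cases.

*Case 1: $t\ge Q^{-3}$.* Let $\ell^2=\kappa\langle(M-M')^2\rangle$. Since $\operatorname{diag}(\delta_{\mathcal V})=\Omega(M')-\Omega(M)$, we have $\ell\ge ct/\sqrt{\log n}$.

Let $\rho_1,\rho_2\in[\rho,2\rho]$ be the values of (7) at $M$ and $M'$. Then
$$1-\kappa\langle MM'\rangle=(\rho_1+\rho_2+\ell^2)/2.$$
The $2\times2$ Gram matrix given by the formula in (6) therefore corresponds to an angle with cosine between $0$ and $4\rho/(4\rho+\ell^2)$. Its squared sine is at least $\ell^2/(4\rho+\ell^2)\ge Q^{-7}$.

The errors in (6), (8) and (12) are $O(n^{-1/20})$, which is negligible against $\rho Q^{-7}$. Dropping the last coordinate in the area, we get
$$\psi\le(1+C\rho)(1+4\rho/\ell^2)^{1/2}\le1+\theta/t .$$

*Case 2: $|\mathcal S|\ge pQ^{-3/2}$.* Now $PES^{1/2}$ has at least $pQ^{-3/2}/2$ singular values above $cQt$. So $|PEg|/\sqrt p\ge cQ^{1/4}t$ outside an event allowed in (11). Hence $\psi\le C/(\rho Q^{1/4}t)\le\theta/t$.

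*Case 3: $t<Q^{-3}$ and $|\mathcal S|<pQ^{-3/2}$.* Write $R=R(M)$, and extend matrices on $\mathcal V$ by zero. Let $B$ be diagonal, with entries $\delta_i$ on $\mathcal V\setminus\mathcal S$ and zero elsewhere. Then
$$\|B\|\le Qt,\qquad\langle|B|\rangle\ge ct/\log n .$$
Two applications of the resolvent identity, together with (8), give
$$E=-RBR+E_1+E_2,\qquad\|E_1\|\le\rho^{-9}Q^2t^2\le\rho^{-9}t/Q,\qquad\operatorname{rank}E_2=O(pQ^{-3/2}).$$
Enlarge the kernel of $P$ to contain the ranges of $E_2$ and $R_x-R$. This can only increase $\psi$. We will bound the distance from $PEg$ to the line through $PRg$ by means of a test matrix.

For symmetric $v$, the derivative of $\Omega$ at $M$ in direction $v$ is
$$B_v=-M^{-1}vM^{-1}+\kappa\langle v\rangle I.$$
Put $\dot R_v=-RB_vR$ and $\chi=(1-\kappa\langle M^2\rangle)^{-1}$. Apply (6) at $M$ and at $M+n^{-1/12}v/\|v\|$, and take finite differences. For two directions $v,v'$ we obtain
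$$\langle R^2\rangle=\chi\langle M^2\rangle,\qquad\langle R\dot R_v\rangle=\chi^2\langle Mv\rangle,\qquad\langle\dot R_v\dot R_{v'}\rangle=\chi^2\langle vv'\rangle+2\kappa\chi^3\langle Mv\rangle\langle Mv'\rangle .$$
The errors are $n^{-1/12}\rho^{-O(1)}$ times the operator norms of the directions involved.

Put $T_v=\dot R_v-\chi\langle Mv\rangle R/\langle M^2\rangle$. With errors of the same form,
$$\langle T_vR\rangle=0,\qquad\langle T_v\dot R_{v'}\rangle=\langle T_vT_{v'}\rangle=\chi^2\langle vv'\rangle+\kappa'\chi^3\langle Mv\rangle\langle Mv'\rangle,\tag{13}$$
where $\kappa'=2\kappa-1/\langle M^2\rangle\in[\kappa/2,\kappa]$.

The direction $v_0=-M(B+\kappa\chi\langle M^2B\rangle I)M$ satisfies $B_{v_0}=B$. It has $\|v_0\|\le CQt/\rho$, and
$$m_0:=\langle|v_0|\rangle\ge c\langle|B|\rangle\ge ct/\log n.$$
Choose a second direction $v_1$ as follows, where $c'$ is a small constant.

- If $|\langle Mv_0\rangle|\le c'm_0$, take $v_1=\operatorname{sgn}v_0-M\langle M\operatorname{sgn}v_0\rangle/\langle M^2\rangle$. Then $\langle Mv_1\rangle=0$ and $\langle v_1v_0\rangle\ge m_0/2$. By (13), $\langle T_{v_1}\dot R_{v_0}\rangle\ge c\chi^2m_0$ and $\langle T_{v_1}^2\rangle\le C\chi^2$.
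- Otherwise take $v_1=\operatorname{sgn}(\langle Mv_0\rangle)M$. By (13), $\langle T_{v_1}\dot R_{v_0}\rangle\ge c\chi^3m_0$ and $\langle T_{v_1}^2\rangle\le C\chi^3$.

In both situations, a multiple $T$ of $T_{v_1}$ satisfies
$$\langle T^2\rangle\le1,\quad\|T\|\le\rho^{-O(1)},\quad|\langle TR\rangle|\le n^{-1/12}\rho^{-O(1)},\quad-\langle TRBR\rangle\ge\frac{ct}{\rho\log n}.$$

By (12), $|PRg|^2/p\ge c/\rho$. So the minimizer $\alpha$ of $|P(E-\alpha R)g|$ has $|\alpha|\le\rho^{-O(1)}Qt$. Take the inner product with $PTg$, and use (12) with $p_0=O(pQ^{-3/2})$. This gives
$$\frac{|P(E-\alpha R)g|}{\sqrt p}\ge\frac{ct}{\rho\log n}-\rho^{-O(1)}Q^{-1/2}t\ge\frac{ct}{2\rho\log n}.$$
The area in $\psi$ is at least $|PRg|/\sqrt p$ times this distance. Hence $\psi\le C\sqrt\rho\,(\log n)/t\le\theta/t$. This proves (11). ∎

### E. Bad Pairs Are Negligible

Let $G_k=(g_1,\dots,g_k)$. Let $\mathcal G_k$ be the event that $\|G_k\|\le3\sqrt p$ and that
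$$\big|K_{\mathcal V\setminus\mathcal S,\mathcal S}\,v+(G_k\beta)_{\mathcal V\setminus\mathcal S}/\sqrt p\,\big|\ge c_1|(v,\beta)|\tag{14}$$
for all $\mathcal S\subset\mathcal V$ with $|\mathcal S|\le p/4$ and all $v,\beta$.

For a small constant $c_1$, the event $\mathcal G_r$ holds w.h.p. under the true law. To see this, fix $\mathcal S$ and a unit vector $(v,\beta)$. The vector in (14) is Gaussian with covariance $I/p$, in dimension at least $0.7p$. Its norm is below $2c_1$ with probability at most $(Cc_1)^{0.7p}$. Now take a union bound over $2^p$ sets and nets of size $(C/c_1)^{0.3p}$.

Call a pair *far* if $\mathcal S=\{i\in\mathcal V:|\delta_i|\le c_2\}$ has at most $p/4$ elements. The other pairs have $\mu\otimes\mu$-measure at most $n^22^p(2c_2/\varepsilon_1)^{p/4}$. We fix the constant $c_2$ so that this is below $e^{-n}$.

We claim that on $\mathcal G_{k-1}$ every far pair satisfies
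$$\max_i\sigma_i^2\le1-c .\tag{15}$$
Let $u=\sum_l\beta_lu_l$ and $u'=\sum_l\beta'_lu'_l$. Let $v$ and $v'$ be the restrictions to $\mathcal V$ of $R_xG_{k-1}\beta/\sqrt p$ and $R_{x'}G_{k-1}\beta'/\sqrt p$. The block of $H$ with rows in $\mathcal N$ has norm $O(p^{-1/2})$. So the restrictions to $\mathcal N$ have norms $O(|\beta|)$ and $O(|\beta'|)$, and
$$(\operatorname{diag}(x_{\mathcal V})-K_{\mathcal{VV}})\,v=(G_{k-1}\beta)_{\mathcal V}/\sqrt p+o(|\beta|),$$
with the same equation for $x',v',\beta'$.

Subtracting the two equations gives $|\operatorname{diag}(\delta_{\mathcal V})v'|\le C|u-u'|+o(|\beta'|)$. A bound of the same form follows for $|v'_{\mathcal V\setminus\mathcal S}|$. The rows $\mathcal V\setminus\mathcal S$ of the equation for $v'$, together with (14), give
$$|(v'_{\mathcal S},\beta')|\le C|v'_{\mathcal V\setminus\mathcal S}|+o(|\beta'|).$$
Hence $|u'|\le C|u-u'|$, which proves (15).

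Call a pair *good at stage $k$* if it is far and $\Psi_k\le e^L$. Call it *bad* otherwise. Define
$$\mathcal E_k=\mathbf 1_{\mathcal G_{k-1}}\iint_{\text{bad}}\Pi_{k-1}(x)\,\Pi_{k-1}(x')\,\Psi_k(x,x')\,d\mu(x)\,d\mu(x') .$$

**Lemma 5:** W.h.p. over $H_0$ and $H$, we have $\mathbb E\,\mathcal E_k\le e^{-n/2}$ for all $k\le r$.

*Proof:* We first prove three bounds for a fixed pair.

Tilt the conditional law of each column $k$ by the density $f_k(x)f_k(x')/\Psi_k$. This density is the exponential of a negative semidefinite quadratic form of rank at most $2r$, up to normalization. So, given the past, $g_k$ remains centered Gaussian, with a covariance allowed in Lemma 4.

Use (10) and apply Lemma 4 to the columns in reverse order. For a regular pair and an integer $0\le j\le\lceil r\log^2n\rceil$, we get
$$\mathbb E\big[\Pi_{k-1}(x)\Pi_{k-1}(x')\Psi_k^{1+j}\big]\le\mathbb E_{\rm tilted}\prod_{l<k}\psi(P_l,g_l)^{k-l+j}\le2^r(1+\theta/t)^{p+rj}.\tag{16}$$

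For every pair in $\mathcal X$, regular or not, we also have
$$\mathbb E\big[\mathbf 1_{\mathcal G_{k-1}}\Pi_{k-1}(x)\Pi_{k-1}(x')\Psi_k\big]\le\min\big\{(n^{C_3}/\eta)^p,\ (n^{C_3}/\bar t\,)^p\big\}.\tag{17}$$
Indeed, the left side equals $\mathbb E[\mathbf 1_{\mathcal G_{k-1}}\Pi_k(x)\Pi_k(x')]$. On $\mathcal G_{k-1}$, the denominators of the $f_j$ contribute at most $n^{Cp}$. Bound the density of the $w_{lj}$ by one and integrate them out. What remains is
$$\mathbb E\prod_{l<j\le k}\varphi_{\sqrt2\eta}\big(q_{lj}(x')-q_{lj}(x)\big).\tag{18}$$
This is at most $\eta^{-p}$, which gives the first bound in (17).

For the second bound, note that each $g_l$ contains an independent $N(0,I/p)$ summand. For a standard Gaussian vector $\xi$, a symmetric $B$ and any vector $v$,
$$|\mathbb Ee^{i(\xi^TB\xi/2+v^T\xi)}|\le\det(I+B^2)^{-1/4}.$$
By Fourier inversion, (18) is therefore at most
$$\int\prod_{i\le J}\det\big(I+cp^{-3}(\delta_i^*)^2\Theta^2\big)^{-1/4}d\Theta\le\int\det\big(I+cp^{-3}\bar t^{\,2}\Theta^2\big)^{-J/4}d\Theta .$$
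The integrals run over symmetric $k\times k$ matrices with zero diagonal. The inequality uses the convexity of $u\mapsto\log(1+e^u)$.

After rescaling, it suffices to show that $\int\det(I+\Theta^2)^{-k}d\Theta\le C^{k^2}$. Adding a diagonal matrix of norm at most $1/2$ increases the determinant by at most $2^k$. So we may integrate over all symmetric matrices, at the cost of a factor $2^{k^2}$. Weyl's integration formula and the bound $|u-v|\le\sqrt{(1+u^2)(1+v^2)}$ finish the proof of (17).

We now integrate over $\delta\in[-1,1]^p$. The density of $\mu$ costs a factor $C^p$.

The region $t\le\eta^2$ has volume at most $4^p\eta^{2(p-J)}$. By the first bound in (17), it contributes less than $e^{-n}$.

Divide the region $t>\eta^2$ into classes, according to the positions of the $J$ largest coordinates and the dyadic size of each. There are at most $2^p(Cn^3)^J\le C^p$ classes. Within a class, $t$ and $\bar t$ are fixed up to a factor two, and the volume is at most $C^pt^{p-J}\bar t^{\,J}$. So the right side of (17) has integral at most
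$$C^pn^{C_3p}(t/\bar t)^{p-J}\tag{19}$$
over a class.

*Irregular pairs.* By (19), the right side of (17) has total integral at most $n^{Cp}$. Each pair is irregular with probability at most $16e^{-n^{4/3}}$. By Fubini's theorem and Markov's inequality, irregular pairs contribute at most $e^{-n}$ w.h.p.

*Regular pairs with $\eta^2<t<\sqrt\theta$.* If $\bar t/t>n^{C_3+1}$, then (19) is at most $(C/n)^p$. Otherwise $(\bar t/t)^J\le C^p$, and (16) with $j=0$ bounds the contribution of the class by $C^p(t+\theta)^p$. The sum over all classes is at most $(C\sqrt\theta)^p\le e^{-n}$.

*Regular pairs with $t\ge\sqrt\theta$.* Here (16) is $e^{o(n)}$ for every allowed $j$. Pairs that are not far contribute at most $e^{-n+o(n)}$. For the other bad pairs, use
$$\mathbf 1\{\Psi_k>e^L\}\le e^{-jL}\Psi_k^j,\qquad j=\lceil r\log^2n\rceil.$$
Since $jL\ge r^2\ge n$, they also contribute at most $e^{-n+o(n)}$. ∎

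### F. An Approximate Solution

By Lemma 5, Markov's inequality and (5), w.h.p. under the true law we have $\mathcal E_k\le e^{-n/4}$ for all $k$. The change of law costs only $n^{\Delta r}=e^{o(n)}$.

Suppose that the first $k-1$ columns satisfy $\mathcal G_{k-1}$, $\mathcal E_k\le e^{-n/4}$ and $Z_{k-1}\ge e^{-n/20}$. Let $\nu=\Pi_{k-1}\mu/Z_{k-1}$, and consider
$$U=Z_k/Z_{k-1}=\int f_k\,d\nu$$
as a function of column $k$. It has mean one. By (9), its Hermite components satisfy
$$\sum_jz^j\,\mathbb E_kU_j^2=\iint\prod_i(1-z^2\sigma_i^2)^{-1/2}\,d\nu\,d\nu .$$
The integrand is a power series in $z$ with nonnegative coefficients. Let $a_j$ and $b_j$ be the contributions of good and bad pairs to the $j$th coefficient. Then
$$\sum_jb_j=\mathcal E_k/Z_{k-1}^2\le e^{-n/10}.$$
By (15), there is a constant $z>1$ at which the integrand is at most $\Psi_k^C$ for every good pair. Hence $\sum_jz^ja_j\le e^{CL}$.

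Apply Lemma 2 with $a=\Delta+1$, and then (5). Under the true law,
$$Z_k\ge e^{-CL\log n}Z_{k-1}$$
with conditional probability at least $1-1/n$.

Since $Z_0=1$ and $rL\log n=O(n/\log n)$, the hypothesis on $Z_{k-1}$ persists through all $r$ stages. The total probability of a failed stage is at most $r/n$. Thus w.h.p. $Z_r\ge e^{-n}$, and some $x\in\mathcal X$ has $\Pi_r(x)\ge e^{-n}$.

On $\mathcal G_r$ we have
$$\Pi_r(x)\le(n^C/\eta)^p\exp\big(-|q(x)+w|^2/2\eta^2\big),$$
where $q(x)$ and $w$ collect all the entries with $l<k\le r$. Therefore
$$|q(x)+w|\le n^3\eta .\tag{20}$$

### G. An Exact Solution

Fix all the randomness except $w$. Let $\mathcal T$ be the set of values of $w$ for which
$$\operatorname{diag}(x,\lambda_{\mathcal A})-\tilde K=FF^T$$
has a solution with $x\in\mathcal C$, $\lambda_{\mathcal A}\in[-n,n]^r$ and $F\in\mathbb R^{n\times p}$. For the point $x$ in (20), Part A shows that $-q(x)\in\mathcal T$. So w.h.p. $w$ is within distance $n^3\eta$ of $\mathcal T$.

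Thicken $\mathcal T$ by the interval $[-n^3\eta,n^3\eta]$ in one coordinate at a time. The intersection of any of these sets with a line is a projection of a set defined by $O(n^2)$ constraints of degree at most two in $O(n^2)$ variables. By the Oleinik–Petrovsky–Milnor–Thom bound [20], a set defined by $j$ polynomial equations and inequalities of degree at most two in $N$ variables has at most $(Cj)^{O(N)}$ connected components. So each such intersection consists of at most $e^{Cn^2\log n}$ intervals.

Each thickening therefore adds Gaussian measure at most $2n^3\eta\,e^{Cn^2\log n}$. There are at most $n$ thickenings and $\eta=e^{-n^3}$, so the total added measure tends to zero. Hence $w\in\mathcal T$ w.h.p.

Undoing the congruence gives a diagonal $\Lambda\succeq K$ with $\operatorname{rank}(\Lambda-K)\le p$. Equality holds almost surely by Ledermann's bound. The three conditions on $\lambda$ follow from Lemma 1 and the definitions of $\mathcal C$ and $\mathcal T$. ∎
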